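# Lower Bounds for Itakura–Saito Proximal Methods over Nonnegative Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projection on the normalized nonnegative trigonometric polynomials of degree $p$ is inexpensive in the Itakura–Saito distance. We show that this distance carries an unavoidable cost in iterations. We consider deterministic methods that form convex combinations of Itakura–Saito projections of linear combinations of past gradients, each centered at the flat spectrum or at an earlier projection. The cost function is convex and $L$-smooth in the $L_1$ norm of the spectrum. If $p+1$ is a power of two and $k$ is at most a small multiple of $p$, the worst-case error after $k$ gradient evaluations is $\Omega(L/k)$ for $k\le\sqrt p$, and $\Omega(Lp/(k^3\log p))$ for larger $k$. The first bound is tight and is attained by the Frank–Wolfe method. By comparison, the Kullback–Leibler kernel gives $O(L\log p/k^2)$ for all $k$. Itakura–Saito methods can match that rate when $k\ge4(p+1)$, so the range of $k$ in which they are slower is determined up to logarithmic factors.**

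## I. Introduction

Many problems in filter design and spectrum estimation are optimization problems over nonnegative trigonometric polynomials [1], [2]. Let $N=p+1$ and $F_x(\omega)=x_0+2\sum_{t=1}^p x_t\cos t\omega$. We consider the problem

$$\text{minimize } f(x)\ \text{ over }\ C=\{x\in\mathbf R^N\mid F_x\ge0,\ x_0=1\}. \tag{1}$$

We use the inner product and norm

$$\langle x,y\rangle=\frac1{2\pi}\int_0^{2\pi}F_xF_y\,d\omega,\qquad \|x\|_1=\frac1{2\pi}\int_0^{2\pi}|F_x|\,d\omega .$$

The function $f$ is convex and differentiable on $\mathbf R^N$, and satisfies

$$f(x+w)\le f(x)+\langle\nabla f(x),w\rangle+\frac L2\|w\|_1^2\qquad\text{for all }x,w. \tag{2}$$

Chao and Vandenberghe [1] proposed solving (1) with the *Itakura–Saito distance* $d(x,v)$, the Bregman distance with kernel $\phi(x)=-\frac1{2\pi}\int_0^{2\pi}\log F_x\,d\omega$. They reduced the projection

$$\Pi(a,v)=\operatorname*{argmin}_{x\in C}\,\big(\langle a,x\rangle+d(x,v)\big)$$

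to a sequence of Toeplitz equations, and used it in the accelerated method of Auslender and Teboulle [3]. Since $F_x\le N$ on $C$, their strong convexity estimate gives $d(x,v)\ge\|x-v\|_1^2/(2N)$. Started at the flat spectrum $e=(1,0,\ldots,0)$, the method therefore has error at most $4NL\,d(x^\star,e)/(k+1)^2$ after $k$ iterations.

For the Kullback–Leibler kernel $\tilde\phi(x)=\frac1{2\pi}\int_0^{2\pi}F_x\log F_x\,d\omega$, standard accelerated methods [4], [5] have error at most $4L\log N/k^2$. One may ask whether a better analysis, step size rule, or momentum scheme gives a similar rate with the Itakura–Saito projection.

The aim of this paper is to show that none does. An *Itakura–Saito method* is a deterministic method that may compute any number of projections $\Pi(a,v)$, where $a$ is in the span of the gradients seen so far and $v$ is $e$ or an earlier projection. Its query points and its output lie in the closed convex hull of these projections. Let $\mathcal E(k)$ be the infimum, over such methods with $k$ evaluations of $(f,\nabla f)$, of the worst-case error over the convex functions that satisfy (2).

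Our main result is the following. *If $N$ is a power of two and $1\le k\le2^{-13}N$, then*

$$\mathcal E(k)\ \ge\ \frac{2^{-17}L}{k\,\bar s\,\log_2(\bar s+2)},\qquad \bar s=\max\Big\{1,\ \frac{2^{14}k^2}{N}\Big\}. \tag{3}$$

We complement it with two upper bounds, valid for every $N$:

$$\mathcal E(k)\le\frac{8L}{k+2}\quad(k\ge1),\qquad\qquad \mathcal E(k)\le\frac{64L\log N}{k^2}\quad(k\ge4N). \tag{4}$$

For large powers of two $N$, these bounds have three consequences.

- For $k\le\sqrt N$ we have $\mathcal E(k)=\Theta(L/k)$, so no acceleration over the Frank–Wolfe method is possible. A guarantee of the form $AL/k^2$ for all $k$ requires $A=\Omega(\sqrt N)$.
- For $\sqrt N\le k\le2^{-13}N$ we have $\mathcal E(k)=\Omega(LN/(k^3\log N))$. At $k\approx N^\alpha$, for every fixed $\alpha\in(0,1)$, the error thus exceeds the Kullback–Leibler rate by a power of $N$.
- The Kullback–Leibler rate is recovered at $k=4N$, so this range of exponents cannot be enlarged.

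The construction also gives an exponential separation for Lipschitz functions. When $N$ is a power of two, Itakura–Saito methods need $\Omega(N^{1/3})$ gradients to reach an error of one percent of the Lipschitz constant. With the kernel $\tilde\phi$, $O(\log N)$ gradients suffice.

Earlier lower bounds are of three kinds. Information-based bounds [6], [7] hold for all methods, and so cannot exceed $O(L\log N/k^2)$ for problem (1). On the $\ell_1$-ball, Guzmán and Nemirovski [7] obtain $\Omega(L/(k^2\log k))$. Bounds for linear minimization oracles [8], [9] and sparse projection oracles [10] count the calls to an oracle with sparse output. Here the projections are strictly positive polynomials and are not counted. Finally, Dragomir, Taylor, d'Aspremont, and Bolte [11] and Aguirre and Ostrovskii [12] prove $\Omega(1/k)$ bounds under *relative* smoothness, for an adversarial kernel and for the Shannon entropy, respectively. In our setting the function class does admit acceleration, and the loss is caused by the kernel.

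We borrow two ideas from this literature. Describing Bregman methods by linear spans follows [11], although our model keeps primal points and gradients separate. The resisting oracle for a locally smoothed maximum of affine functions comes from [6], [7]. The new ingredients are a masking property of the Itakura–Saito projection and a construction that uses it to force many such oracles to be overcome one after another.

Section II defines the class of methods, and Section III proves the masking property. The cost functions are constructed in Section IV, and the lower bounds are proved in Section V. The Appendix proves the second bound in (4).

## II. Itakura–Saito methods

We denote by $\mathcal T(y)$ the symmetric Toeplitz matrix with first column $y$, and by $\mathcal D(X)$ the vector of diagonal sums of $X$. Then $\langle y,\mathcal D(X)\rangle=\operatorname{tr}(\mathcal T(y)X)$, and $C=\{\mathcal D(X)\mid X\succeq0,\ \operatorname{tr}X=1\}$. The usual vector norms are written $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$, and $e$ is the first unit vector in any dimension.

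### A. Projection

Define $P(c)=\operatorname{argmin}_{x\in C}(\langle c,x\rangle+\phi(x))$. We use the following result from [1, §V-A]. For every $c$ there is a scalar $\lambda$ with $\mathcal T(c)+\lambda I\succ0$ such that

$$P(c)=\frac{\mathcal D(qq^T)}{|q|_2^2},\qquad q=(\mathcal T(c)+\lambda I)^{-1}e, \tag{5}$$

and $\nabla\phi(P(c))=-c-\lambda e$. The last identity gives $\Pi(a,P(c))=P(a+c)$. Moreover $P(0)=e$, because $\phi\ge0=\phi(e)$ on $C$ by Jensen's inequality.

### B. Oracle model

For a subspace $V$, let $R(V)$ be the closed convex hull of $\{P(c)\mid c\in V\}$. By the identities above, an Itakura–Saito method is a method that generates points

$$x^t\in R(V_{t-1}),\qquad V_{t-1}=\operatorname{span}\{e,\nabla f(x^1),\ldots,\nabla f(x^{t-1})\}, \tag{6}$$

for $t=1,\ldots,k+1$, and returns $x^{k+1}$. Subject to (6), the point $x^t$ may be any function of $L$, $k$, and the previous values and gradients.

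The method of [1], started at $e$, is of this form for every choice of its parameters, if function evaluations in a line search are counted. So are mirror descent and dual averaging with the kernel $\phi$. A method that restarts by taking an *average* of projections as a new center is not covered.

### C. Linear minimization

For $\tau>0$ and $x\in C$ we have $\langle c,P(\tau c)-x\rangle\le\phi(x)/\tau$, and $\phi(x)$ is finite. Every limit point of $P(\tau c)$ as $\tau\to\infty$ therefore minimizes $\langle c,\cdot\rangle$ over $C$.

Hence the Frank–Wolfe method can be run within (6). Its error on a set of diameter $D$ is at most $2LD^2/(k+2)$ [8, theorem 1]. Here $D\le2$, which proves the first bound in (4).

It also follows that the orthogonal projections of $R(V)$ and $C$ on $V$ have the same support function. Both are compact and convex, so they coincide:

$$\text{for every }w\in C\text{ there is a }v\in R(V)\text{ with }v-w\perp V. \tag{7}$$

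## III. Masking

In this section we take $c$ to be a linear cost that rewards power at certain frequencies. We show that $P(c)$ puts little power at one of these frequencies whenever another is rewarded slightly more, whatever the scale of $c$.

### A. Block diagonalization

Let $N=mn$, where $m\geq4$ and $n\ge8$ are powers of two. For $l=1,\ldots,m/4$, define $a_l\in\mathbf R^N$ by $(a_l)_t=(2/N)\cos(2\pi lt/m)$. Then

$$\langle a_l,x\rangle=\frac2N F_x(2\pi l/m).$$

Let $u=n^{-1/2}\mathbf 1\in\mathbf R^n$ and $\zeta=\exp(2\pi\sqrt{-1}/m)$. The vectors $v_l=m^{-1/2}(1,\zeta^l,\ldots,\zeta^{(m-1)l})$, for $l\in\mathbf Z_m$, form an orthonormal basis of $\mathbf C^m$, and

$$\mathcal T(a_l)=uu^T\otimes E_l,\qquad E_l=v_lv_l^H+v_{-l}v_{-l}^H .$$

Next, let $Q$ be the $n\times n$ matrix with entries $Q_{tt'}=(2/n)\cos(\pi(t-t')/n)$, for $0\le t,t'<n$. It is the orthogonal projector on the span of the vectors $(\cos(\pi t/n))_t$ and $(\sin(\pi t/n))_t$. The entries of these two vectors sum to $1$ and $\cot(\pi/2n)$, respectively. Therefore

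$$|Qe|_2^2=\frac2n,\qquad u^TQe=\frac2{n^{3/2}},\qquad u^TQu=\frac2{n^2\sin^2(\pi/2n)}\ge\frac8{\pi^2}. \tag{8}$$

In particular, $Qe$ is nearly orthogonal to $u$.

Put $B=I-Q$. The matrix $B\otimes I_m$ is symmetric, Toeplitz, and positive semidefinite. We define $b\in\mathbf R^N$ by $\mathcal T(b)=B\otimes I_m$, and consider vectors

$$c=\mu e+\alpha b-\sum_{l=1}^{m/4}\beta_la_l \tag{9}$$

with arbitrary real coefficients. Since $P(c)$ does not depend on $\mu$, we may take $\mu=0$. Set $\beta_{-l}=\beta_l$, and $\beta_l=0$ for the remaining $m/2$ residues in $\mathbf Z_m$. Then

$$\mathcal T(c)+\lambda I=\sum_{l\in\mathbf Z_m}H_l\otimes v_lv_l^H,\qquad H_l=\alpha B+\lambda I-\beta_luu^T .$$

For the multiplier $\lambda$ in (5), all blocks $H_l$ are positive definite and $q=m^{-1/2}\sum_l(H_l^{-1}e)\otimes v_l$. This gives

$$\langle a_l,P(c)\rangle=\frac{2\,(u^TH_l^{-1}e)^2}{\sum_{l'\in\mathbf Z_m}|H_{l'}^{-1}e|_2^2}. \tag{10}$$

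Note that indices with equal $\beta_l$ have equal values $\langle a_l,P(c)\rangle$.

### B. Masking inequality

Let $r\ge2$ and $n\ge4r$. Suppose two indices $l$ and $\bar l$ in (9) satisfy

$$\beta_l=\alpha\epsilon,\qquad\beta_{\bar l}\ge\alpha\bar\epsilon,\qquad0<\epsilon\le\Big(1-\frac1{2r}\Big)\bar\epsilon,\qquad\bar\epsilon\le\frac1{4r}. \tag{11}$$

No assumption is made on $\alpha$ or on the other coefficients. We claim that

$$\langle a_l,P(c)\rangle\le\frac{16}m. \tag{12}$$

To prove this, let $G=(\alpha B+\lambda I)^{-1}$. At least $m/2$ blocks equal $G^{-1}$, so $G\succ0$. Write $\sigma=u^TGu>0$. Positive definiteness of the blocks means that $\beta_{l'}\sigma<1$ for all $l'$. We apply the Sherman–Morrison formula to the numerator of (10), and keep $m/2$ unperturbed blocks in the denominator:

$$\langle a_l,P(c)\rangle\le\frac4m\cdot\frac1{(1-\beta_l\sigma)^2}\cdot\frac{(u^TGe)^2}{|Ge|_2^2}. \tag{13}$$

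The last factor is at most one, so (12) holds if $\beta_l\sigma\le1/2$.

Suppose $\beta_l\sigma>1/2$. Then $\alpha>0$, and (11) gives $\beta_l\sigma\le(1-\frac1{2r})\beta_{\bar l}\sigma<1-\frac1{2r}$. The middle factor in (13) is thus at most $4r^2$, and it remains to show that

$$\frac{(u^TGe)^2}{|Ge|_2^2}\le\frac1{r^2}. \tag{14}$$

Since $B$ is singular, $\lambda>0$. We have $\lambda G=Q+\eta B$ with $\eta=\lambda/(\alpha+\lambda)\in(0,1)$. Hence $1/2<\alpha\epsilon\sigma\le\alpha\epsilon/\lambda$, which implies $\eta<2\epsilon$. From (8),

$$0\le\lambda u^TGe=(1-\eta)u^TQe+\eta\,u^Te\le\frac2{\sqrt n}\Big(\frac1n+\epsilon\Big),\qquad\lambda^2|Ge|_2^2\ge\frac2n .$$

The ratio in (14) is therefore at most $2(1/n+\epsilon)^2\le1/(2r^2)$. This proves (12).

We will also need a variant. If the term $\alpha b$ is omitted from (9), then $G=I/\lambda$ and the ratio in (14) equals $1/n$. In that case (11) implies (12), provided $n\ge r^2$.

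## IV. Worst-case cost functions

The cost functions involve $r$ groups of frequencies with slowly decreasing rewards. In every group except the last, a penalty cancels the reward once the power exceeds a threshold. A good solution must therefore use the last group. We will see that each group masks all later ones for $s$ evaluations.

### A. Smooth maximum

Let $J\ge3$, $\delta>0$, and $\kappa=1/\log_2J$. For $\xi\in\mathbf R^J$ define

$$\Phi(\xi)=\max_{\nu\ge0,\ \mathbf 1^T\nu=1}\Big(\nu^T\xi-\frac\delta{1+\kappa}\sum_i\nu_i^{1+\kappa}\Big).$$

We need three properties of this convex function. First, it is clear that

$$\max_i\xi_i-\delta\le\Phi(\xi)\le\max_i\xi_i. \tag{15}$$

Second, the Hessian of the subtracted term satisfies

$$\delta\kappa\sum_i\nu_i^{\kappa-1}w_i^2\ \ge\ \frac{\delta\kappa\,|w|_1^2}{\sum_i\nu_i^{1-\kappa}}\ \ge\ \frac{\delta\kappa\,|w|_1^2}{J^\kappa}=\frac{\delta\kappa}2|w|_1^2 .$$

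By the duality of strong convexity and smoothness [4, theorem 1], $\nabla\Phi(\xi)$ is the maximizer $\nu$, and $\Phi$ is $(2\log_2J/\delta)$-smooth with respect to $|\cdot|_\infty$.

Third, if $\nu_i>0$ at the maximizer, then $\xi_i-\delta\nu_i^\kappa\ge\xi_{i'}-\delta\nu_{i'}^\kappa$ for every $i'$, and so $\xi_i>\xi_{i'}-\delta$. Call an entry of $\xi$ *dominated* if it is at least $\delta$ below another entry. Dominated entries have $\nu_i=0$. The value and gradient of $\Phi$ can thus be computed without knowing them.

### B. Construction

Let $N$, $r\ge2$, and $s\ge1$ be powers of two with $1024r^2s\le N$. Take $m=256rs$, so that $n=N/m\ge4r$. Define

$$\theta=\frac1{\sqrt s},\qquad\gamma=\frac1{8r},\qquad\delta=\frac{\theta\gamma}{3s},\qquad\rho_j=1-\frac j{2r}\quad(j=1,\ldots,r).$$

Choose disjoint sets $I_1,\ldots,I_r\subset\{1,\ldots,m/4\}$ with $2s$ elements each, and let $y_j(x)=(\langle a_l,x\rangle)_{l\in I_j}$. These vectors are nonnegative for $x\in C$.

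Let $S$ be a Hadamard matrix of order $s$. For each $j<r$, let $h_{j,1},\ldots,h_{j,s}$ be the rows of $[\,S\ \ {-S}\,]$, in some order and with some signs, and index their entries by $I_j$. The orders and signs will be chosen in Section V. In all cases $\mathbf 1^Th_{j,i}=0$. For $\nu\in\mathbf R^s$, the entries of $\sum_i\nu_ih_{j,i}$ occur in pairs of opposite sign and have mean square $|\nu|_2^2$. Hence

$$\min_{l\in I_j}\ \sum_{i=1}^s\nu_i\big(\theta+(h_{j,i})_l\big)\le\theta|\nu|_1-|\nu|_2\le0. \tag{16}$$

Put $h_{j,s+1}=0$, and define $\xi_j(x)\in\mathbf R^{s+2}$ by

$$\xi_{j,0}(x)=0,\qquad\xi_{j,i}(x)=(\theta\mathbf 1+h_{j,i})^Ty_j(x)-\theta\gamma-i\delta\quad(i=1,\ldots,s+1).$$

With $J=s+2$, the cost function is

$$f(x)=\langle g,x\rangle+\sum_{j=1}^{r-1}\Phi(\xi_j(x)),\qquad g=\theta\Big(4rb-\sum_{j=1}^r\rho_j\sum_{l\in I_j}a_l\Big). \tag{17}$$

It is convex and differentiable on $\mathbf R^N$.

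### C. Smoothness

We use the sampling inequality

$$\sum_{j=1}^r|y_j(w)|_1\le\frac1N\sum_{t=0}^{N-1}|F_w(2\pi t/N)|\le(1+\pi)\|w\|_1. \tag{18}$$

The first step holds because $F_w$ is even and $m$ divides $N$. The second is a Marcinkiewicz–Zygmund inequality. To verify it, note that the value of $|F_w|$ at the midpoint of an interval $I$ is at most $|I|^{-1}\int_I|F_w|+\frac12\int_I|F_w'|$. Summing over $N$ intervals of length $2\pi/N$ and applying Bernstein's inequality $\int|F_w'|\le p\int|F_w|$ [13, chapter X] gives the result.

Since $|\xi_j(x+w)-\xi_j(x)|_\infty\le2|y_j(w)|_1$, the function (17) satisfies (2) with constant $8(1+\pi)^2\log_2(s+2)/\delta$. This is at most

$$L_0=3300\,rs\log_2(s+2)/\theta. \tag{19}$$

### D. Optimality gap

We show that there is a point $z\in C$ such that

$$x\in C,\quad\mathbf 1^Ty_r(x)\le\gamma\qquad\Longrightarrow\qquad f(x)-f(z)\ge0.15\,\theta. \tag{20}$$

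By (15) and the inequality $(s+2)\delta\le\theta\gamma$,

$$\Phi(\xi_j(x))\ge\xi_{j,s+1}(x)-\delta\ge\theta\,\mathbf 1^Ty_j(x)-2\theta\gamma .$$

We also have $\langle b,x\rangle\ge0$, $y_j(x)\ge0$, and $\rho_j\le1$. For $x$ as in (20), it follows that

$$f(x)\ge-\theta\gamma-2(r-1)\theta\gamma\ge-\theta/4 .$$

Now fix $l\in I_r$, and take

$$z=\mathcal D(Z),\qquad Z=\frac{Quu^TQ}{u^TQu}\otimes\frac{E_l}2 .$$

The matrix $Z$ is real and positive semidefinite with unit trace, so $z\in C$. We have $\langle b,z\rangle=0$, $\langle a_l,z\rangle=u^TQu$, and $\langle a_{l'},z\rangle=0$ for $l'\ne l$. Thus $\Phi(\xi_j(z))\le0$ for all $j<r$. Since $\rho_r=1/2$, (8) gives $f(z)\le-4\theta/\pi^2<-0.4\,\theta$. This proves (20).

## V. Lower bounds

### A. Reachable points

For $1\le j<r$ and $1\le i\le s$, let $W_{j,i}$ be the subspace spanned by

- the vectors $e$ and $g$;
- the vectors $a_l$ with $l\in I_1\cup\cdots\cup I_{j-1}$;
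- the gradients $\nabla\xi_{j,i'}=\sum_{l\in I_j}(\theta+(h_{j,i'})_l)\,a_l$ with $1\le i'<i$.

These subspaces increase in the lexicographic order of $(j,i)$. We claim that

$$x\in R(W_{j,i}),\quad j'>j\qquad\Longrightarrow\qquad y_{j'}(x)\text{ is a multiple of }\mathbf 1\ \text{ and }\ \mathbf 1^Ty_{j'}(x)\le\gamma. \tag{21}$$

The conclusion is preserved by convex combinations and limits, so it suffices to consider $x=P(c)$ with $c\in W_{j,i}$. Write $c$ as a combination of the spanning vectors, with coefficient $\tau$ for $g$ and coefficients $\nu_{i'}$ for $\nabla\xi_{j,i'}$. Then $c$ has the form (9) with $\alpha=4r\theta\tau$.

For $l\in I_{j'}$ we have $\beta_l=\alpha\epsilon$, where $\epsilon=\rho_{j'}/(4r)$. These coefficients are equal, so the entries of $y_{j'}(x)$ are equal by (10). For $l\in I_j$ we have

$$\beta_l=\alpha\bar\epsilon-\sum_{i'<i}\nu_{i'}\big(\theta+(h_{j,i'})_l\big),\qquad\bar\epsilon=\frac{\rho_j}{4r}.$$

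By (16), some $\bar l\in I_j$ has $\beta_{\bar l}\ge\alpha\bar\epsilon$. Finally, $\rho_{j'}\le\rho_j-\frac1{2r}\le(1-\frac1{2r})\rho_j$. All conditions in (11) hold, and (12) gives $\mathbf 1^Ty_{j'}(x)\le32s/m=\gamma$. This proves (21).

If $j<j'<r$, then (21) implies $\xi_{j',i'}(x)\le-\delta$ for every $i'\ge1$. These entries are dominated by $\xi_{j',0}=0$. On $R(W_{j,i})$, the penalties of the later groups therefore have a fixed value and zero gradient, whatever their orders and signs.

### B. Resisting oracle

Fix an Itakura–Saito method and an integer $k<(r-1)s$. We choose the orders and signs while the method runs. The function presented to the method is $(L/L_0)f$, which satisfies (2) for every choice.

**Algorithm V.1.** *Resisting oracle.*

**Input.** An Itakura–Saito method with $k<(r-1)s$ evaluations.

**Output.** Vectors $h_{j,i}$ that define a function (17).

**Algorithm.** For $t=1,\ldots,k$, write $t=(j-1)s+i$ with $1\le i\le s$, and do the following.

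- Receive the query point $x^t$.
- Among the rows of $[\,S\ \ {-S}\,]$ not yet used in group $j$, and their negatives, choose $h_{j,i}$ to maximize $h^Ty_j(x^t)$.
- Return the value and gradient of $(L/L_0)f$ at $x^t$, for an arbitrary completion of the choices made so far.

After step $k$, complete the choices arbitrarily.

We show by induction that $V_{t-1}\subseteq W_{j,i}$ for $t\le k+1$, and that the answers do not depend on the completion. The inclusion is clear for $t=1$. Suppose it holds at a step $t\le k$, so that $x^t\in R(W_{j,i})$. We examine the penalties in (17).

- The groups before $j$ are fully specified, and their gradients lie in $W_{j,i}$.
- The groups after $j$ contribute a fixed value and zero gradient, by Section V-A.
- In group $j$, the choice of $h_{j,i}$ ensures that $h_{j,i}^Ty_j(x^t)\ge|h_{j,i'}^Ty_j(x^t)|$ for $i<i'\le s+1$. Hence $\xi_{j,i'}(x^t)\le\xi_{j,i}(x^t)-\delta$, and these entries are dominated.

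The answer is therefore the same for all completions, and $\nabla f(x^t)\in W_{j,i}+\operatorname{span}\{\nabla\xi_{j,i}\}$. This subspace is $W_{j,i+1}$ if $i<s$, and is contained in $W_{j+1,1}$ if $i=s$. The induction is complete.

Thus $x^1,\ldots,x^{k+1}$ is the trajectory of the method on the final function. Since $k+1\le(r-1)s$, the output lies in $R(W_{j,i})$ for some $j<r$, and (21) gives $\mathbf 1^Ty_r(x^{k+1})\le\gamma$. From (19) and (20) we conclude that

$$\mathcal E(k)\ge\frac{0.15\,\theta L}{L_0}\ge\frac{2^{-15}L}{rs^2\log_2(s+2)}. \tag{22}$$

### C. Choice of parameters

We now prove (3). Let $\bar k$ be the smallest power of two with $\bar k\ge2(k+1)$, so that $4\le\bar k\le4k$. Take

$$r=\min\Big\{\bar k,\ \frac N{1024\,\bar k}\Big\},\qquad s=\frac{\bar k}r .$$

The assumption $k\le2^{-13}N$ gives $r\ge2$. Both numbers are powers of two, $1024r^2s=1024r\bar k\le N$, and $(r-1)s\ge\bar k/2>k$. Hence (22) applies. Substituting $rs\le4k$ and $s=\max\{1,1024\bar k^2/N\}\le\bar s$ gives (3).

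The difficulty is not caused by a large initial distance. The bound holds relative to $f(z)$, and the semidefinite representation of $\phi$ in [1, eq. (36)] gives $d(z,e)=\phi(z)\le-\log Z_{00}$. By (8), $Z_{00}\ge4/(mn^3)$, so $d(z,e)\le3\log N$.

### D. Extensions

The case $s=1$ has three further consequences. We continue to assume that $N$ is a power of two.

*a) Randomized and parallel methods:* Suppose $2^{14}k^2\le N$, so that $s=1$ in Section V-C, and fix the signs arbitrarily. By Section V-A, the gradient at *every* point of $R(W_{j,1})$ lies in $W_{j+1,1}$, for $j\le r-2$. No resisting oracle is needed. A single function therefore gives error at least $2^{-18}L/k$ for every sequence that satisfies (6). This remains true if the method is randomized, or evaluates arbitrarily many gradients in each of $k$ rounds.

*b) Euclidean smoothness:* Again suppose $2^{14}k^2\le N$. At most two Fourier coefficients of $F_w$ have the same index modulo $N$, so $\sum_tF_w(2\pi t/N)^2\le2N\langle w,w\rangle$. This gives $\sum_j|y_j(w)|_1^2\le8\langle w,w\rangle/N$, so (17) is $O(k/N)$-smooth in the norm $\langle w,w\rangle^{1/2}$. For functions that are $L_2$-smooth in this norm, the worst-case error of Itakura–Saito methods is therefore $\Omega(L_2N/k)$. The squared diameter of $C$ is at most $2N$. Hence the Frank–Wolfe method attains this bound, while accelerated methods with Euclidean projections achieve $O(L_2N/k^2)$.

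*c) Lipschitz functions:* Suppose $2^{14}k^3\le N$. Take $s=1$ and $r=\bar k$, and delete the term $4rb$ from $g$. Then $n=N/(256r)\ge r^2$, so the variant at the end of Section III-B applies. The proofs of (20) and (21) and the argument of Section V-B are unchanged. By (18), the function is now Lipschitz with constant $3(1+\pi)<13$ in the norm $\|\cdot\|_1$. After scaling, every Itakura–Saito method has error at least $M/100$ on some differentiable convex function with Lipschitz constant $M$. Dual averaging with the kernel $\tilde\phi$ has error $O(M\sqrt{\log N/k})$ on this class [14].

## VI. Conclusion

Within the model (6), and for $N$ a large power of two, the Itakura–Saito projection gives no worst-case improvement over linear minimization during the first $\sqrt N$ gradient evaluations. Its disadvantage relative to the Kullback–Leibler kernel persists until the number of evaluations is nearly linear in $N$. A logarithmic dependence on the degree requires a different kernel or operations outside the model.

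The constants have not been optimized, and the bounds are asymptotic in nature. They do not predict the behavior at the problem sizes tested in [1]. We have also not determined whether the rate $N/k^3$ is tight for $\sqrt N\ll k\ll N$.

## Appendix

We prove the second bound in (4). The method imitates accelerated dual averaging [4], [5] for the kernel $\tilde\phi$, and uses (7) to replace its iterates by points allowed in (6). It serves only to bound the number of evaluations and is not meant to be practical.

On $C$ we have $0=\tilde\phi(e)\le\tilde\phi\le\log N$. By Pinsker's inequality, $\tilde\phi$ is 1-strongly convex on $C$ with respect to $\|\cdot\|_1$. Let $A_i=i(i+1)/(4L)$ and $\tau_i=2/(i+1)$, so that

$$(1-\tau_i)A_i=A_{i-1},\qquad LA_i\tau_i^2\le1 .$$

Start with $\bar x^0=w^0=e$ and $\Psi_0=\tilde\phi$. At the beginning of an attempt at iteration $i$, let $V$ be the span of $e$ and all gradients evaluated so far. The attempt has three steps.

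1. Choose $v\in R(V)$ with $v-w^{i-1}\perp V$, and query $y=(1-\tau_i)\bar x^{i-1}+\tau_iv$. If $\nabla f(y)\notin V$, abandon the attempt.
2. Let $\ell_i(x)=f(y)+\langle\nabla f(y),x-y\rangle$. Set $\Psi_i=\Psi_{i-1}+\tau_iA_i\ell_i$ and $w^i=\operatorname{argmin}_C\Psi_i$.
3. Choose $v'\in R(V)$ with $v'-w^i\perp V$, and query $\bar x^i=(1-\tau_i)\bar x^{i-1}+\tau_iv'$. If $\nabla f(\bar x^i)\notin V$, abandon the attempt.

An abandoned attempt is repeated with the enlarged subspace. All query points satisfy (6).

Consider a successful attempt, and put $x'=y+\tau_i(w^i-w^{i-1})$. Then $\bar x^i-x'\perp V$ and $\nabla f(\bar x^i)\in V$, so convexity gives $f(\bar x^i)\le f(x')$. Since $\nabla f(y)\in V$, we also have $\ell_i(x')=(1-\tau_i)\ell_i(\bar x^{i-1})+\tau_i\ell_i(w^i)$. Applying (2) at $y$ and using $\ell_i\le f$, we obtain

$$A_if(\bar x^i)\le A_{i-1}f(\bar x^{i-1})+\tau_iA_i\ell_i(w^i)+\tfrac12\|w^i-w^{i-1}\|_1^2 .$$

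Strong convexity gives $\Psi_{i-1}(w^{i-1})+\frac12\|w^i-w^{i-1}\|_1^2\le\Psi_{i-1}(w^i)$. By induction,

$$A_if(\bar x^i)\le\Psi_i(w^i)\le\Psi_i(x^\star)\le\log N+A_if(x^\star).$$

The error of $\bar x^i$ is therefore at most $4L\log N/i^2$.

Every abandoned attempt increases $\dim V$, so at most $N-1$ attempts are abandoned. Each attempt uses at most two evaluations. With $k\ge4N$ evaluations, at least $\lfloor k/2\rfloor-N+1\ge k/4$ attempts succeed. Returning the last successful $\bar x^i$ gives the second bound in (4).

## References

[1] H.-H. Chao and L. Vandenberghe, "Entropic proximal operators for nonnegative trigonometric polynomials," *IEEE Transactions on Signal Processing*, vol. 66, 2018.

[2] B. Dumitrescu, *Positive Trigonometric Polynomials and Signal Processing Applications*. Springer, 2007.

[3] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, vol. 16, no. 3, pp. 697–725, 2006.

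[4] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, pp. 127–152, 2005.

[5] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[6] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, no. 1, pp. 1–14, 2015.

[8] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *Proceedings of the 30th International Conference on Machine Learning*, 2013, pp. 427–435.

[9] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550, 2013.

[10] D. Garber, "Complexities of weak proximal oracle methods for composite convex optimization," arXiv:2609.24423, 2026.

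[11] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, vol. 194, pp. 41–83, 2022.

[12] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[13] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[14] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, pp. 221–259, 2009.
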